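\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\mm}{\mathbf{m}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sharp a priori rates for problem-independent snapshot sets in multi-parameter affine coercive problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Lagrange and POD reduced order models for symmetric, uniformly coercive problems with $d$ affine parameters, when the snapshot points are fixed independently of the problem. For $d\geq 2$ and large $n$, of order $(d-1)n^2$ points are necessary and sufficient to bound the Lagrange error by a fixed power of the Kolmogorov $n$-width for all such problems at once. Tensor grids and nested sparse grids need at least $(n/d)^d$ points. If the widths are at most $\exp(-\beta n^\alpha)$, the best worst-case Lagrange error with $N$ fixed points is $\exp(-\Theta(N^{\max\{\alpha/2,1/d\}}))$, and almost every sequence of points attains this rate. Here the constants depend on $d,\alpha,\beta$ and the coercivity constant. Thus exponentially decaying widths guarantee only root-exponential convergence. This loss occurs already for two-parameter diffusion problems on a disc. The upper bounds follow from a norming inequality for the outputs of small reduced models, and the lower bounds from the Borsuk--Ulam theorem.
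\end{abstract}

\section{Introduction}

This article concerns the choice of snapshots in reduced order models (ROMs) for parametric elliptic partial differential equations. A snapshot-based ROM starts from a finite set $S$ of parameter points. The Lagrange method uses the span of the solutions at these points, while the proper orthogonal decomposition (POD) and the greedy method select a subspace of this span. The set $S$ is usually chosen before anything has been computed. Its size determines the offline cost, so one would like to know how large it has to be and where its points should lie.

Hannukainen and Toresen \cite{HT} gave a priori error bounds in terms of $S$ for a coercive problem with one affine parameter. They assume a Marcinkiewicz--Zygmund inequality on $S$, compare the ROM error with the best polynomial approximation of the solution map, and leave the case of many parameters open. With $d$ parameters and $N$ points, the standard polynomial estimates give the rate $\exp(-cN^{1/d})$. However, ROMs are attractive because the Kolmogorov widths $d_n$ of the solution set can decay much faster than this. The greedy method over the whole parameter domain inherits such decay \cite{BCDDPW,DPW}, but its points depend on the problem. We determine how much of it can be guaranteed by points that do not.

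We consider symmetric, uniformly coercive problems with affine parameters in $[-1,1]^d$, and prove three main results.

First, there are sets $S$ such that, for every problem and every subspace $V$,
\begin{equation}\label{eq:intro}
\sup_{y\in[-1,1]^d}\dist(u(y),V)\leq C\Big(\max_{y\in S}\dist(u(y),V)+d_n\Big)^{\theta},
\end{equation}
with $C,\theta>0$ independent of $n$ (Theorem~\ref{thm:upper}). For $d\geq2$, any $\eta>0$ and large $n$, it suffices to take $(1+\eta)(d-1)n^2/2$ points. The exponent $\theta$ then depends on $d$, $\eta$ and the coercivity constant. With an extra factor $\log(dn)$ in the number of points, one can take $\theta$ of order $1/\log d$. No set with fewer than $(d-1)\lfloor n/2\rfloor^2$ points satisfies \eqref{eq:intro}, whatever $C$ and $\theta$ are (Theorem~\ref{thm:lower}). A fixed snapshot set therefore needs about as many points as the reduced matrices have entries. Tensor grids and nested sparse grids need at least $(n/d)^d$ points.

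Second, for $d\geq2$ and the class of problems with $d_n\leq\exp(-\beta n^\alpha)$, the best worst-case Lagrange error with $N$ fixed points is
\[
\exp\big(-\Theta(N^{\max\{\alpha/2,\,1/d\}})\big),
\]
with constants depending on $d,\alpha,\beta$ and the coercivity constant (Theorem~\ref{thm:rate}). Almost every sequence of points attains this rate. For $\alpha=1$ the rate is root-exponential for every $d\geq 2$, whereas the greedy method converges exponentially. For $d=1$ there is no loss in the power of $N$.

Third, the lower bound for $\alpha=1$ holds already for scalar diffusion problems on a disc with two parameters and a fixed smooth load (Theorem~\ref{thm:pde}). The other lower bounds use abstract bilinear forms.

All lower bounds are worst-case statements, in which the problem is chosen after the points. They do not concern estimates that hold with high probability for one given problem, such as those in \cite{CDDN}.

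Our approach is to replace the polynomials in the Marcinkiewicz--Zygmund condition by the outputs of all reduced models of size $n$. This family is nonlinear, but it has only $O(dn^2)$ degrees of freedom. The principle that a small random set detects every nonzero member of such a family is due to Heintz and Schnorr \cite{HS}. Forbes and Shpilka \cite{FS} proved a quantitative version for polynomials, with a set of polynomial size and a constant that is exponential in a polynomial of the degree and the number of variables. Here we need constants independent of $n$ and a number of points that matches the number of degrees of freedom. The lower bounds use a splitting of monomials from the determinantal representations of Boralevi et al.\ \cite{BDDHP}. Those representations are neither symmetric nor definite, and we obtain both properties by a topological argument.

Section~2 introduces the model problem and Section~3 recalls the methods and the known estimates. Section~4 proves a norming inequality that does not depend on the ROM setting, and Section~5 turns it into error bounds. Section~6 contains the lower bounds and the optimal rate. The diffusion problem is treated in Section~7, which is followed by conclusions.

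\section{Model problem}

Let $Y=[-1,1]^d$ and let $\mu$ be the uniform probability measure on $Y$. Fix $0<r<1$ and put $\rho=1-r$. A \emph{problem} is: for $y\in Y$ find $u(y)\in H$ such that
\begin{equation}\label{eq:problem}
a_0(u(y),v)+\sum_{j=1}^d y_ja_j(u(y),v)=L(v)\quad\text{for all }v\in H,
\end{equation}
where the data satisfy the following assumption.

\begin{assumption}\label{ass}
The space $H$ is a real Hilbert space with inner product $(\cdot,\cdot)=a_0(\cdot,\cdot)$ and norm $\|\cdot\|$. The functional $L$ is linear with $\|L\|\leq1$. The bilinear forms $a_1,\dots,a_d$ are symmetric, and
\[
\Big|\sum_{j=1}^d y_ja_j(v,v)\Big|\leq\rho\, a_0(v,v)\quad\text{for all }y\in Y,\ v\in H.
\]
\end{assumption}

The space $H$ may be $H^1_0(\Omega)$ or a finite element space, and no constant below depends on it. We call $\dim H$ the \emph{size} of the problem. A problem is \emph{positive} if $a_1,\dots,a_d$ are positive semidefinite, as is assumed in \cite{HT}. The upper bounds do not need positivity, and the examples in the lower bounds are all positive.

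By the Riesz theorem, \eqref{eq:problem} can be written as
\[
(I+B(y))u(y)=b,\qquad B(y)=\sum_{j=1}^d y_jB_j,
\]
with self-adjoint $B_j$, $\|B(y)\|\leq\rho$ and $\|b\|\leq1$. In particular $\|u(y)\|\leq\|b\|/r$. For positive problems $\|B(y)\|\leq\|\sum_jB_j\|$. The truncated Neumann series satisfies
\begin{equation}\label{eq:neumann}
u^{[k]}(y)=\sum_{i=0}^k(-B(y))^ib,\qquad \|u(y)-u^{[k]}(y)\|\leq\rho^{k+1}/r .
\end{equation}
Let $O_r=\{t\in\C:|\re t|<1+r/4,\ |\im t|<r/4\}$. For $z\in O_r^d$ we have $\|B(z)\|\leq(1+r/2)\rho\leq1-r/2$ on the complexification of $H$. Hence $u$ is holomorphic on $O_r^d$, and
\begin{equation}\label{eq:holo}
\|u(z)\|\leq 2/r,\qquad \|u^{[k]}(z)\|\leq2/r\qquad\text{for }z\in O_r^d .
\end{equation}

We write $\|g\|_S=\sup_{y\in S}|g(y)|$, and $|\cdot|$ for Euclidean norms and Lebesgue measure. The positive constants $c,C$ may change from line to line.

\section{Review of subspace methods}

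\subsection{Subspace methods}

For a finite-dimensional subspace $V\subset H$ and $S\subset Y$, put
\[
E(V,S)=\sup_{y\in S}\dist(u(y),V),\qquad E(V)=E(V,Y).
\]
The Kolmogorov widths are $d_n(u)=\inf\{E(V):\dim V\leq n\}$. The Galerkin solution $u_V$ of \eqref{eq:problem} in $V$ satisfies
\begin{equation}\label{eq:cea}
\dist(u(y),V)\leq\|u(y)-u_V(y)\|\leq\kappa\dist(u(y),V),\qquad\kappa=(2/r)^{1/2},
\end{equation}
so it is enough to estimate $E(V)$. Note that $u_V$ is itself the solution of a problem of size $\dim V$. We also use the dual formula
\begin{equation}\label{eq:dual}
E(V)=\sup\{\|(v,u(\cdot))\|_Y: v\perp V,\ \|v\|\leq1\}.
\end{equation}

\subsection{Lagrange subspace method}

The Lagrange subspace of $S=\{y^1,\dots,y^N\}$ is $V(S)=\operatorname{span}\{u(y^i)\}_{i=1}^N$. For $d=1$, exponential convergence with suitably chosen points goes back to \cite{MPT}. The estimates of \cite{HT} give the rate $e^{-cN}$ for Gauss points and $e^{-c\sqrt N}$ for equidistant points. In this case $V(S)$ is a rational Krylov space, see \cite{DH}. Exponential rates for general point distributions are proved in \cite{HN} for eigenvectors that are analytic in one parameter on a sufficiently large ellipse.

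For general $d$, \eqref{eq:neumann} and interpolation on tensor Chebyshev grids give $E(V(S))\leq C\exp(-cN^{1/d})$. See \cite{CD} for polynomial methods, including anisotropic ones. This estimate makes no use of the actual widths.

\subsection{POD and greedy methods}

Given weights $w_i>0$, let $\varsigma_1\geq\varsigma_2\geq\dots$ be the singular values of the operator $\R^N\to H$ with columns $\sqrt{w_i}\,u(y^i)$. The POD subspace $V^{\rm POD}_m$ is spanned by its first $m$ left singular vectors, see \cite{KV}. By the Eckart--Young theorem,
\begin{equation}\label{eq:pod}
E(V_m^{\rm POD},S)\leq\frac{\varsigma_{m+1}}{\min_i\sqrt{w_i}},\qquad
\varsigma_{m+1}\leq\Big(\sum_iw_i\Big)^{1/2}d_m(u).
\end{equation}

The greedy method on a compact set $S\subset Y$ adds, in each step, the snapshot from $S$ that is farthest from the current subspace. If $d_n(u)\leq C_0e^{-\beta n^\alpha}$ for all $n\geq0$, then its subspaces satisfy
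\begin{equation}\label{eq:greedy}
E(V_n^{\rm G},S)\leq Ce^{-cn^\alpha},
\end{equation}
where $c,C$ depend only on $C_0,\alpha,\beta$; see \cite{DPW} and \cite[Theorem 1]{CDDN}. Bounds for the best problem-dependent choice of snapshots are given in \cite{NU}.

Both \eqref{eq:pod} and \eqref{eq:greedy} control the error only on $S$. Extending them to $Y$ by Lipschitz continuity requires of order $\varepsilon^{-d}$ points for accuracy $\varepsilon$. Cohen, Dahmen, DeVore and Nichols \cite{CDDN} instead draw a new random training set, of size polynomial in $1/\varepsilon$, in each greedy step. Their result allows $d=\infty$, assumes a polynomial approximation rate for $u$, and holds with high probability for each given problem.

\section{Norming sets for families of analytic functions}

This section shows that a random set $S$ satisfies $\|F\|_Y\leq\|F\|_S^\theta$ for all members $F$ of a family of low complexity. Lemmas~\ref{lem:one} and~\ref{lem:remez} are classical estimates of Remez type, see \cite{BG,NSV}, and we include their proofs in the form that we need. Lemma~\ref{lem:cubes} shows that a sublevel set has very small measure outside a few cubes of a fixed partition. This is what removes the logarithmic oversampling in Theorem~\ref{thm:norming}. Throughout, $U=-\log|F|$.

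\begin{lemma}\label{lem:one}
Let $O\subset\C$ be a bounded convex domain and $J\subset O$ a compact real interval. There are $C,h_0>0$, depending only on $O$ and $J$, with the following property. If $F$ is holomorphic with $|F|\leq1$ on $O$, $t_0\in J$ and $0<U(t_0)<\infty$, then
\begin{align}
|\{t\in J:U(t)\geq TU(t_0)\}|&\leq Ce^{-T/C}&&\text{for }T\geq0,\label{eq:one-a}\\
\int_J|U(t+\zeta)-U(t)|\,dt&\leq C|\zeta|^{1/2}U(t_0)&&\text{for }\zeta\in\C,\ |\zeta|\leq h_0.\label{eq:one-b}
\end{align}
\end{lemma}

\begin{proof}
Choose convex domains $J\subset O'\Subset O''\Subset O$ and $h_0<\dist(J,\partial O')$. Let $z_1,\dots,z_\nu$ be the zeros of $F$ in $O''$, with multiplicity, and let $G$ be the Green function of $O$, normalised so that $G(t,z)+\log|t-z|$ is smooth. By the maximum principle $U-\sum_iG(\cdot,z_i)$ is nonnegative, and it is harmonic in $O''$. Moreover $G\geq c$ on $O''\times O''$. Harnack's inequality therefore gives
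\[
U(t)=\Sigma(t)+Q(t),\qquad\Sigma(t)=-\sum_{i=1}^\nu\log|t-z_i|,
\]
where $\nu\leq C_1U(t_0)$ and $|Q|+|\nabla Q|\leq C_1U(t_0)$ on $O'$.

For \eqref{eq:one-a} we may assume $T\geq2C_1$. If $U(t)\geq TU(t_0)$, then $\nu\geq1$ and $\Sigma(t)/\nu\geq T/C_1-1$. By convexity of the exponential,
\[
\int_Je^{\Sigma(t)/(2\nu)}\,dt\leq\frac1\nu\sum_i\int_J|t-z_i|^{-1/2}\,dt\leq C,
\]
and Markov's inequality gives \eqref{eq:one-a}. Since $\log(1+s)\leq\sqrt s$,
\[
\big|\log|t+\zeta-z_i|-\log|t-z_i|\big|\leq|\zeta|^{1/2}\big(|t-z_i|^{-1/2}+|t+\zeta-z_i|^{-1/2}\big).
\]
Integrating, summing over $i$ and using the bound on $\nabla Q$ gives \eqref{eq:one-b}.
\end{proof}

\begin{lemma}\label{lem:remez}
Let $O\supset[0,1]$ be a bounded convex domain, $Q\subset\R^d$ a closed cube and $y^0\in Q$. Let $F$ be continuous on $Q$ with $0<|F(y^0)|<1$. Assume that for each $y\in Q$ the function $t\mapsto F(y^0+t(y-y^0))$ extends holomorphically to $O$ with modulus at most one. Then, with $C=C(O)$,
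\[
|\{y\in Q:U(y)\geq TU(y^0)\}|\leq Cd\,e^{-T/C}|Q|.
\]
\end{lemma}

\begin{proof}
In polar coordinates about $y^0$, a uniform point of $Q$ has the form $y^0+t(y-y^0)$. Here $y\in\partial Q$ and $t\in[0,1]$ are independent, and $t$ has density $d\,t^{d-1}\leq d$. Apply \eqref{eq:one-a} for each $y$.
\end{proof}

We call $F$ \emph{admissible} if it is holomorphic on $O_r^d$, $|F|\leq1$ there, and $\|F\|_Y<1$. Let $F\neq0$ be admissible. Apply Lemma~\ref{lem:remez} with $Q=Y$, with $y^0$ a maximiser of $|F|$ on $Y$, and with $O$ the $r/8$-neighbourhood of $[0,1]$. This gives
\begin{equation}\label{eq:remez}
\mu\{|F|\leq\|F\|_Y^T\}\leq C_rd\,e^{-T/C_r},
\end{equation}
where $C_r\geq1$ depends only on $r$.

The next lemma rests on the fact that an analytic function grows slowly on most small cubes. This idea is due to Donnelly and Fefferman \cite{DF}.

\begin{lemma}\label{lem:cubes}
Let $0<\eta\leq1$. There are $T\geq1$, $C$ and $m_0$, depending only on $d,r,\eta$, such that the following holds. Divide $Y$ into $m^d$ equal cubes, where $m\geq m_0$. For every admissible $F\neq0$ there is a union $G$ of these cubes with
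\[
\mu(G)\geq1-\eta/8,\qquad\mu\{y\in G:|F(y)|\leq\|F\|_Y^T\}\leq Ce^{-\sqrt m/C}.
\]
\end{lemma}

\begin{proof}
By the maximum principle $U>0$ on $O_r^d$. Put $U_0=\min_YU$ and $h=4/m$. By \eqref{eq:remez}, $\int U\,d\mu\leq CU_0$.

Let $\zeta\in\C^d$ with $|\zeta|_\infty\leq2h$. Put $\zeta^j=(\zeta_1,\dots,\zeta_j,0,\dots,0)$ and $I_j=\int U(y+\zeta^j)\,d\mu(y)$. For large $m$ we can apply \eqref{eq:one-b} in the $j$th variable, with $O=O_r$ and $J=[-1,1]$. Averaging over $t_0$ and over the other variables gives
\[
\int|U(y+\zeta^j)-U(y+\zeta^{j-1})|\,d\mu(y)\leq C\sqrt h\,I_{j-1},\qquad I_j\leq(1+C\sqrt h)I_{j-1}.
\]
By induction on $j$,
\begin{equation}\label{eq:shift}
\int|U(y+\zeta)-U(y)|\,d\mu(y)\leq C\sqrt h\,U_0 .
\end{equation}

For $F(y)\neq0$ define $\Delta(y)=\sup_{|\zeta|_\infty\leq h}\big(U(y)-U(y+\zeta)\big)$. The function $\zeta\mapsto(U(y)-U(y+\zeta))_+$ is plurisubharmonic. By the sub-mean value inequality, $\Delta(y)$ is at most $4^d$ times its average over the polydisc $|\zeta|_\infty\leq2h$. Hence \eqref{eq:shift} gives $\int\Delta\,d\mu\leq CU_0/\sqrt m$. By Markov's inequality there is $K=K(d,r,\eta)\geq1$ such that
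\begin{equation}\label{eq:good}
U(y)\leq KU_0\quad\text{and}\quad\Delta(y)\leq KU_0/\sqrt m
\end{equation}
on a set of measure at least $1-\eta/8$. Let $G$ be the union of the cubes that meet this set, and let $T=2K$.

Let $Q$ be one of these cubes and let $y^0\in Q$ satisfy \eqref{eq:good}. The function
\[
\tilde F=F\exp\big(U(y^0)-KU_0/\sqrt m\big)
\]
has modulus at most one on the polydisc of radius $h$ about $y^0$. Since $Q$ has side $h/2$, Lemma~\ref{lem:remez} applies to $\tilde F$ with $O=\{|t|<2\}$. Write $\tilde U=-\log|\tilde F|$. If $U(y)\geq TU_0$, then $\tilde U(y)\geq KU_0=\sqrt m\,\tilde U(y^0)$. Such points therefore fill at most a fraction $Ce^{-\sqrt m/C}$ of $Q$. Summing over the cubes proves the claim.
\end{proof}

\begin{definition}
A family $\mathcal F$ of functions on $Y$ has \emph{complexity} at most $p$ if, for any $M\geq p$ points $y^1,\dots,y^M\in Y$, there are at most $(32M)^p$ sets of the form $\{i:|F(y^i)|\leq t\}$ with $F\in\mathcal F$ and $t>0$.
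\end{definition}

\begin{theorem}\label{thm:norming}
Let $\mathcal F$ be a family of admissible functions of complexity at most $p$, where $p\geq2$. Let $S$ consist of $N$ independent points with law $\mu$. Then
\begin{equation}\label{eq:norming}
\|F\|_Y\leq\|F\|_S^\theta\quad\text{for all }F\in\mathcal F
\end{equation}
holds, with an exponent $\theta\in(0,1]$, in each of the following cases.
\begin{enumerate}
\item[(i)] If $N\geq C_*p\log p$, where $C_*$ is absolute, it holds with $\theta=c(r)/\log(2d)$ and with probability at least $1-2^{-N/4}$.
\item[(ii)] If $0<\eta\leq1$, $N\geq(1+\eta)p$ and $N\geq N_0(d,r,\eta)$, it holds with $\theta=\theta(d,r,\eta)$ and with probability at least $1-e^{-\eta^2N/64}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $C(Y)$ is separable, we may assume that $\mathcal F$ is countable, so that all events below are measurable. Put $\theta=1/T$, with $T$ chosen below, and let $\mathcal B$ be the event that $\|F\|_S<\|F\|_Y^T$ for some $F\in\mathcal F$. As in the proof of the $\varepsilon$-net theorem \cite{HW}, we extend $S$ to an independent sample $y^1,\dots,y^M$. Given the unordered sample, $S$ is a uniformly distributed subset with $N$ elements. It contains a prescribed set of $\ell$ sample points with probability at most $(N/M)^\ell$.

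(i) Let $M=2N$, and choose $T=C(r)\log(2d)$ so that the right-hand side of \eqref{eq:remez} is at most $1/2$. Suppose that $\mathcal B$ occurs and fix a corresponding $F$. With conditional probability at least $1/2$, the set $\{|F|>\|F\|_Y^T\}$ contains at least $N/2$ of the new points. It contains no point of $S$. Such sets have at most $(64N)^p$ traces on the sample, and a trace with at least $N/2$ elements avoids $S$ with probability at most $2^{-N/2}$. Hence
\[
\mathbb P(\mathcal B)\leq2(64N)^p2^{-N/2}\leq2^{-N/4}
\]
if $C_*$ is large enough.

(ii) Take $T$ from Lemma~\ref{lem:cubes}, and let
\[
m=\lfloor N^{1/(2d)}\rfloor,\qquad s=\lceil8/\eta\rceil,\qquad M=N^{1+s}.
\]
There are at most $2^{\sqrt N}$ unions of cubes. Let $\mathcal A$ be the event that every union of measure at least $1-\eta/8$ contains at least $(1-\eta/4)N$ points of $S$. By Hoeffding's inequality, $\mathbb P(\mathcal A^c)\leq2^{\sqrt N}e^{-\eta^2N/32}$.

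Suppose that $\mathcal A\cap\mathcal B$ occurs. Fix a corresponding $F$ and its set $G$ from Lemma~\ref{lem:cubes}. For large $N$ we have $MCe^{-\sqrt m/C}\leq1/2$. Thus, with conditional probability at least $1/2$, no new point lies in
\[
Z=G\cap\{|F|\leq\|F\|_Y^T\}.
\]
In that case the trace of $Z$ on the sample is contained in $S$ and has at least $(1-\eta/4)N$ elements. There are at most $2^{\sqrt N}(32M)^p$ possible traces. Since $p\leq(1-\eta/2)N$ and $(1+s)(1-\eta/2)-s(1-\eta/4)\leq-1$, we obtain
\[
\mathbb P(\mathcal A\cap\mathcal B)\leq2^{1+\sqrt N}(32M)^p(N/M)^{(1-\eta/4)N}\leq2^{1+\sqrt N}(32/N)^N .
\]
The sum of the two bounds is at most $e^{-\eta^2N/64}$ for large $N$.
\end{proof}

\section{Error analysis}

We apply Theorem~\ref{thm:norming} to two families. Let $\mathcal R_n$ consist of the functions $\frac r2(v,u(\cdot))$, where $u$ solves a problem of size at most $n$ and $\|v\|\leq1$. Let $\mathcal T_k$ consist of the polynomials $\frac r2(v,u^{[k]}(\cdot))$, where the problem is arbitrary and $\|v\|\leq1$. By \eqref{eq:holo} and the bound $1/r$ on $Y$, all these functions are admissible. Put
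\begin{equation}\label{eq:p}
p(n)=\tfrac12(d-1)n(n+1)+3n .
\end{equation}

\begin{lemma}\label{lem:complexity}
For $n,k\geq1$, the family $\mathcal R_n$ has complexity at most $p(n)$, and $\mathcal T_k$ has complexity at most $\binom{k+d}{d}$.
\end{lemma}

\begin{proof}
We use Warren's theorem \cite{W} in the form of \cite[Corollary 2.1]{GJ}: if $M\geq p$, then $M$ real polynomials of degree at most $D$ in $p$ variables have at most $(8eDM/p)^p$ sign patterns in $\{-,0,+\}^M$.

After padding with zeros and choosing an orthonormal basis, a problem of size at most $n$ is given by symmetric $n\times n$ matrices with $B_1$ diagonal. Together with $b$ and $v$, these have $p=p(n)$ free entries. Put $\tilde v=rv/(2t)$. The condition $|F(y)|\leq t$ is equivalent to
\[
\big(\tilde v^T\operatorname{adj}(I+B(y))\,b\big)^2-\det(I+B(y))^2\leq0 .
\]
For fixed $y$ the left-hand side is a polynomial of degree at most $2n+2\leq4p/3$ in the entries of $B_1,\dots,B_d,b,\tilde v$. Since $32e/3<32$, the first claim follows.

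For $F\in\mathcal T_k$, the expression $(F(y)/t)^2-1$ is quadratic in the $\binom{k+d}d\geq2$ coefficients of $F/t$. This gives the second claim.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $n\geq1$ and $p=p(n)$, and let $S$, $N$ and $\theta$ be as in case (i) or case (ii) of Theorem~\ref{thm:norming}. With the probability stated there, the estimate
\begin{equation}\label{eq:main}
E(V)\leq5r^{-3/2}\big(E(V,S)+d_n(u)\big)^\theta
\end{equation}
holds simultaneously for all problems satisfying Assumption~\ref{ass} and all finite-dimensional subspaces $V\subset H$. In particular, $E(V(S))\leq5r^{-3/2}d_n(u)^\theta$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:complexity}, \eqref{eq:norming} holds for $\mathcal R_n$ with the stated probability. Fix such a set $S$, and consider any problem and any $V$. Let $\varepsilon>d_n(u)$ and choose $W$ with $\dim W\leq n$ and $E(W)\leq\varepsilon$. By \eqref{eq:cea}, $\|u(y)-u_W(y)\|\leq\kappa\varepsilon$ on $Y$.

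Let $v\perp V$ with $\|v\|\leq1$, and put $F=\frac r2(v,u_W(\cdot))$. Replacing $v$ by its projection onto $W$ shows that $F\in\mathcal R_n$. Moreover $\|F\|_S\leq E(V,S)+\kappa\varepsilon$. Hence
\[
\|(v,u(\cdot))\|_Y\leq\kappa\varepsilon+\frac2r\big(E(V,S)+\kappa\varepsilon\big)^\theta .
\]
Let $\varepsilon\to d_n(u)$. Since $d_n(u)\leq1/r$, we have $d_n(u)\leq d_n(u)^\theta/r$. Now \eqref{eq:dual} gives \eqref{eq:main} with the constant $3\kappa/r\leq5r^{-3/2}$.
\end{proof}

The subspace $W$ appears only in the proof and is never computed. A set that satisfies \eqref{eq:main} can be reused for any mesh, geometry, coefficient and load with the same $d$ and $r$.

\subsection{Error estimates for the POD and greedy methods}

Combining \eqref{eq:main} with \eqref{eq:pod} and \eqref{eq:greedy} gives bounds on the whole parameter domain.

\begin{corollary}\label{cor:pod}
Assume that the $N$-point set $S$ satisfies \eqref{eq:main}. Then, for any positive weights and any $m$,
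\[
E(V_m^{\rm POD})\leq5r^{-3/2}\Big(\frac{\varsigma_{m+1}}{\min_i\sqrt{w_i}}+d_n(u)\Big)^\theta .
\]
For equal weights, $E(V_n^{\rm POD})\leq5r^{-3/2}\big(2\sqrt N\,d_n(u)\big)^\theta$. If $d_m(u)\leq C_0e^{-\beta m^\alpha}$ for all $m\geq0$, then $n$ greedy steps on $S$ give $E(V_n^{\rm G})\leq Ce^{-c\theta n^\alpha}$, where $c,C$ depend only on $C_0,\alpha,\beta,r$.
\end{corollary}

Thus, for fixed $d$, one training set with $O(n^2)$ points suffices for POD and greedy subspaces of dimension $n$ to have error at most $Ce^{-cn^\alpha}$ on every such problem.

\section{Lower bounds}

We now show that the number of points in Theorem~\ref{thm:upper} has the right order. In this section $d\geq2$, and constants depend on $d$ and $r$ unless stated otherwise. By \eqref{eq:dual}, we need a small problem with an output $(v,u(\cdot))$ that vanishes on $S$ but is not too small on $Y$. The output has to vanish exactly, because an arbitrarily small component of a snapshot can add a direction to $V(S)$.

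\subsection{Arbitrary snapshot sets}

A \emph{block} is a positive problem on a Euclidean space with $\|\sum_jB_j\|\leq\rho/2$ and $|b|=1$. Lemma~\ref{lem:couple} couples two blocks so that an output vanishes on $S$, and Lemma~\ref{lem:cascade} constructs the blocks.

\begin{lemma}\label{lem:couple}
Let $x,x'$ be the solutions of blocks of sizes $n,n'$, and let $0<\nu\leq1$. Assume that there are linear maps $C_1,\dots,C_d:\R^q\to\R^{n'\times n}$ such that
\[
\sum_j\|C_j(\cc)\|\leq|\cc|,\qquad\Big\|\sum_jy_j\,x'(y)^TC_j(\cc)x(y)\Big\|_Y\geq\nu|\cc|
\]
for all $\cc\in\R^q$. Then, for each $S\subset Y$ with fewer than $q$ points, there is a positive problem of size $n+n'$ with $E(V(S))\geq r\rho\nu^2/64$.
\end{lemma}

\begin{proof}
Let $(B_j,b)$ and $(B_j',b')$ be the data of the blocks. For $|\cc|=1$ and $\delta=r\rho\nu/32$, put
\[
K_j(\cc)=\begin{bmatrix}\|C_j(\cc)\|I&C_j(\cc)^T\\C_j(\cc)&\|C_j(\cc)\|I\end{bmatrix},\qquad
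\hat B_j=\begin{bmatrix}B_j&0\\0&B_j'\end{bmatrix}+\delta K_j(\cc).
\]
These matrices are positive semidefinite, $\sum_j\|K_j(\cc)\|\leq2$, and $\|\sum_j\hat B_j\|\leq\rho$. With the load $(b,0)$ they define a positive problem. Let $g_\cc(y)$ be the inner product of its solution with the unit vector $(0,b')$.

Conjugation by $\operatorname{diag}(I,-I)$ turns $K_j(\cc)$ into $K_j(-\cc)$, so $g_{-\cc}=-g_\cc$. Thus $\cc\mapsto(g_\cc(y))_{y\in S}$ is a continuous odd map from the unit sphere of $\R^q$ to a space of dimension less than $q$. By the Borsuk--Ulam theorem it has a zero. For this $\cc$, the vector $(0,b')$ is orthogonal to $V(S)$.

The uncoupled system matrix has an inverse of norm at most $2$, and the coupled one has an inverse of norm at most $1/r$. Applying the resolvent identity twice gives
\[
\Big|g_\cc(y)+\delta\sum_jy_j\,x'(y)^TC_j(\cc)x(y)\Big|\leq16\delta^2/r\leq\delta\nu/2 .
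\]
Hence $\|g_\cc\|_Y\geq\delta\nu/2$, and the claim follows from \eqref{eq:dual}.
\end{proof}

For $k\geq1$ and $1\leq i\leq k$ define
\begin{equation}\label{eq:lambda}
\lambda_i=\frac{\rho(k+i)}{8k},\qquad\gamma_i(t)=\frac1{1+\lambda_it},\qquad\omega(t)=\prod_{i=1}^k(1+\lambda_it).
\end{equation}
Then $2^{-k}\leq\omega\leq2^k$ on $[-1,1]$. By Lemma~\ref{lem:fractions} in the appendix,
\begin{equation}\label{eq:fractions}
\frac{t^a}{\omega(t)}=\sum_{i=1}^k\Gamma_{ai}\gamma_i(t),\qquad|\Gamma_{ai}|\leq e^{Ck},\qquad0\leq a<k .
\end{equation}
A \emph{list} is a sequence $(j_1,A_1),\dots,(j_s,A_s)$, where $1\leq s\leq d$, $j_\ell\in\{1,\dots,d\}$ and $\emptyset\neq A_\ell\subset\{0,\dots,k-1\}$. We associate with it the numbers $q_0=1$ and $q_\ell=\#A_1\cdots\#A_\ell$, and the vectors
\[
\mm(y)=\bigotimes_{\ell=1}^s\big(y_{j_\ell}^a\big)_{a\in A_\ell}\in\R^{q_s},\qquad
\psi(y)=\frac{y_1^{s-1}\,\mm(y)}{\omega(y_{j_1})\cdots\omega(y_{j_s})}.
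\]

\begin{lemma}\label{lem:cascade}
For each list and each $K\geq1$ there are a block of size $k(q_0+\dots+q_{s-1})$, with solution $x$, and a matrix $T$ such that
\[
\sup_{y\in Y}|Tx(y)-\psi(y)|\leq e^{-Kk},\qquad\|T\|\leq e^{CKk}.
\]
\end{lemma}

\begin{proof}
The space is the direct sum of the layers $\R^{q_{\ell-1}}\otimes\R^k$, $\ell=1,\dots,s$. Let $B^0(y)$ act on layer $\ell$ as $y_{j_\ell}I\otimes\operatorname{diag}(\lambda_i)$, and put $R=(I+B^0(y))^{-1}$. Let $\mathbf 1=(1,\dots,1)^T\in\R^k$, and let $b$ be the vector $k^{-1/2}\mathbf 1$ in the first layer. Define $T_\ell=I\otimes(\Gamma_{ai})_{a\in A_\ell,\,i\leq k}$, which maps layer $\ell$ to $\R^{q_\ell}$. By \eqref{eq:fractions},
\begin{equation}\label{eq:layer}
T_\ell R(\xi\otimes\mathbf 1)=\xi\otimes\big(y_{j_\ell}^a\big)_{a\in A_\ell}\big/\omega(y_{j_\ell})\quad\text{for }\xi\in\R^{q_{\ell-1}}.
\end{equation}

Let $Z_0$ map a vector $v$ in layer $\ell<s$ to $(T_\ell v)\otimes\mathbf 1$ in layer $\ell+1$, and let it vanish on layer $s$. The matrix $Z=Z_0+Z_0^T+2\|Z_0\|I$ is positive semidefinite, and $\|Z\|\leq e^{Ck}$. If $\delta\|Z\|\leq\rho/4$, then $B(y)=B^0(y)+\delta y_1Z$ defines a block, with solution
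\[
x=\sum_{i\geq0}(-\delta y_1RZ)^iRb .
\]
The terms with $i<s-1$ have no component in layer $s$. In the term $i=s-1$, only the product of $s-1$ factors $Z_0$ reaches that layer. The remaining terms have total norm at most $\delta^se^{Ck}$.

Let $T$ be the projection onto layer $s$ followed by $k^{1/2}(-\delta)^{1-s}T_s$. Repeated use of \eqref{eq:layer} gives $|Tx-\psi|\leq\delta e^{Ck}$. It remains to take $\delta=e^{-(K+C')k}$ with a sufficiently large constant $C'$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $d\geq2$ and let $S\subset Y$ have $N\geq1$ points.
\begin{enumerate}
\item[(i)] If $N<(d-1)\lfloor n/2\rfloor^2$, there is a positive problem of size at most $n$, and hence with $d_n(u)=0$, such that $E(V(S))\geq e^{-Cn}$.
\item[(ii)] There is a positive problem of size at most $C\sqrt N$ such that $E(V(S))\geq\exp(-CN^{1/d})$.
\end{enumerate}
\end{theorem}

\begin{proof}
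Suppose that we have two lists, with vectors $\mm,\psi$ and $\mm',\psi'$, and a set $\mathcal J\subset\{1,\dots,d\}$, such that the monomials
\begin{equation}\label{eq:monomials}
y_j\,\mm'_{i'}(y)\,\mm_i(y),\qquad j\in\mathcal J,
\end{equation}
are all distinct and their number $q$ exceeds $N$. Identify $\cc\in\R^q$ with a family of matrices $(\cc_j)_{j\in\mathcal J}$, and put $\cc_j=0$ for $j\notin\mathcal J$. The function $\sum_jy_j\psi'^T\cc_j\psi$ is a polynomial of degree at most $Ck$ with coefficient vector $\cc$, divided by at most $2d$ factors $\omega$. By Lemma~\ref{lem:poly} there is $C_1$ such that
\[
\Big\|\sum_jy_j\psi'^T\cc_j\psi\Big\|_Y\geq e^{-C_1k}|\cc|,\qquad|\psi|,|\psi'|\leq e^{C_1k}\ \text{ on }Y.
\]
Replacing $\psi,\psi'$ by $Tx,T'x'$ from Lemma~\ref{lem:cascade} changes this function by at most $3de^{(C_1-K)k}|\cc|$. Choose $K=2C_1+\log(6d)$. Then Lemma~\ref{lem:couple} applies with
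\[
C_j(\cc)=\frac{T'^T\cc_jT}{d\,\|T\|\,\|T'\|},\qquad\nu=e^{-Ck}.
\]
It gives a positive problem with $E(V(S))\geq e^{-Ck}$, whose size is the sum of the sizes of the two blocks. It remains to choose the lists. Write $A=\{0,\dots,k-1\}$.

For (i), take $k=\lfloor n/2\rfloor$, the one-element lists $(1,A)$ and $(2,A)$, and $\mathcal J=\{2,\dots,d\}$. Both blocks have size $k$, and \eqref{eq:monomials} consists of $(d-1)k^2$ distinct monomials.

For (ii), let $k$ be the smallest perfect square with $k^d>N$, so that $k\leq4N^{1/d}$, and let $\mathcal J=\{1\}$. With $s=\lfloor d/2\rfloor$, take the lists
\[
(1,A),\dots,(s,A)\qquad\text{and}\qquad(s+1,A),\dots,(2s,A).
\]
If $d$ is odd, put $(d,\{0,1,\dots,\sqrt k-1\})$ at the front of the first list and $(d,\{0,\sqrt k,\dots,k-\sqrt k\})$ at the front of the second. In both cases \eqref{eq:monomials} consists of $k^d$ distinct monomials, and each block has size at most $dk^{d/2}\leq C\sqrt N$.
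\end{proof}

Let $\theta=\theta(d,r,\eta)$, and let $N^*(n)$ be the least cardinality of a set that satisfies \eqref{eq:main} for all problems and subspaces. For large $n$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\begin{equation}\label{eq:threshold}
(d-1)\lfloor n/2\rfloor^2\leq N^*(n)\leq\big\lceil(1+\eta)\,p(n)\big\rceil .
\end{equation}
The ratio of the two bounds tends to $2(1+\eta)$.

\subsection{The optimal convergence rate}

For $\alpha,\beta>0$, let $\mathcal K(\alpha,\beta)$ be the class of problems that satisfy Assumption~\ref{ass} and
\[
d_n(u)\leq e^{-\beta n^\alpha}\quad\text{for all }n\geq0 .
\]
For a sequence in $Y$, let $S_N$ be the set of its first $N$ terms.

\begin{theorem}\label{thm:rate}
Let $d\geq2$ and $\alpha^*=\max\{\alpha/2,1/d\}$. There are $c,C>0$, depending only on $d,r,\alpha,\beta$, such that the following statements hold.
\begin{enumerate}
\item[(i)] For $\mu^{\mathbb N}$-almost every sequence there is $N_1$ such that
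\[
E(V(S_N))\leq\exp(-cN^{\alpha^*})
\]
for all $N\geq N_1$ and all problems in $\mathcal K(\alpha,\beta)$.
\item[(ii)] For every sequence there is one positive problem in $\mathcal K(\alpha,\beta)$ such that
\[
E(V(S_N))\geq\exp(-CN^{\alpha^*})\quad\text{for all }N\geq1 .
\]
\end{enumerate}
\end{theorem}

Every finite set is the beginning of a sequence, so (ii) bounds the worst-case error of every $N$-point set from below.

\begin{proof}
(i) For large $N$, let $n$ and $k$ be the largest integers with $2p(n)\leq N$ and $2\binom{k+d}d\leq N$. Then $n\geq c\sqrt N$ and $k\geq cN^{1/d}$. Use Theorem~\ref{thm:norming}(ii) with $\eta=1$ and the Borel--Cantelli lemma. Almost surely, for all large $N$, the set $S_N$ satisfies \eqref{eq:norming} for both $\mathcal R_n$ and $\mathcal T_k$.

The inequality for $\mathcal R_n$ gives \eqref{eq:main}, and hence $E(V(S_N))\leq Ce^{-\theta\beta n^\alpha}$. Next let $v\perp V(S_N)$ with $\|v\|\leq1$. By \eqref{eq:neumann}, $\|(v,u^{[k]}(\cdot))\|_{S_N}\leq\rho^{k+1}/r$. The inequality for $\mathcal T_k$, together with \eqref{eq:neumann} and \eqref{eq:dual}, gives $E(V(S_N))\leq C\rho^{\theta k}$. The smaller of the two bounds proves (i).

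(ii) For $i\geq0$, apply Theorem~\ref{thm:lower}(ii) to $S_{4^i}$. This gives a positive problem of size $n_i\leq C2^i$ with Lagrange error at least $\exp(-C4^{i/d})$. Put $m_{-1}=0$ and $m_i=n_0+\dots+n_i\leq C2^i$. Form the orthogonal direct sum of these problems, with the $i$th load multiplied by
\[
\tau_i=r\,2^{-i-1}\exp(-\beta m_i^\alpha).
\]
The result is a positive problem. If $m_{i-1}\leq n<m_i$, the subspace formed by the first $i$ summands shows that
\[
d_n(u)\leq r^{-1}\sum_{l\geq i}\tau_l\leq\exp(-\beta m_i^\alpha)\leq e^{-\beta n^\alpha}.
\]
Given $N$, choose $i$ with $N\leq4^i<4N$. Projecting onto the $i$th summand gives
\[
E(V(S_N))\geq\tau_i\exp(-C4^{i/d})\geq\exp(-CN^{\alpha^*}).\qedhere
\]
\end{proof}

By \eqref{eq:greedy}, $N$ greedy steps on $Y$ give the error $C\exp(-cN^\alpha)$ on the same class. Thus, for $\alpha\geq2/d$, fixing the points in advance squares the order of the number of snapshots needed for a given accuracy. For $d=1$ we have $p(n)=3n$, and the proof of (i) gives the rate $\exp(-cN^\alpha)$.

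\begin{remark}
The lower bounds apply to every subspace of $V(S)$, and hence to POD and to the greedy method with training set $S$. They also hold, with other constants, in the $L^2$-norm with respect to the parameter, which is used in \cite{HT}. Indeed, \eqref{eq:dual} and \eqref{eq:remez} show that $\dist(u(y),V)\geq(rE(V)/2)^T$ on at least half of $Y$, where $T=C(r)\log(2d)$.
\end{remark}

\subsection{Tensor and sparse grids}

For each $j$, let $t_{j,1},t_{j,2},\dots$ be distinct nodes in $[-1,1]$. Let $\Lambda\subset\{1,2,\dots\}^d$ be finite and downward closed. We call
\[
S=\{(t_{1,\nu_1},\dots,t_{d,\nu_d}):\nu\in\Lambda\}
\]
a \emph{grid}. This includes tensor grids and sparse grids with nested nodes. For $d\geq3$ and $\alpha=1$, such sets do not attain the rate of Theorem~\ref{thm:rate}.

\begin{proposition}\label{prop:grid}
For each grid $S$ with $N$ points there is a positive problem in $\mathcal K(1,\beta)$, of size $d\lfloor N^{1/d}\rfloor+1$, with $E(V(S))\geq\exp(-CN^{1/d})$, where $C=C(d,r,\beta)$. In particular, a grid that satisfies \eqref{eq:main} for all problems has at least $(n/d)^d$ points.
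\end{proposition}

\begin{proof}
Let $k=\lfloor N^{1/d}\rfloor$ and $m=dk$. Since $(k+1)^d>N$, every $\nu\in\Lambda$ has a component $\nu_j\leq k$. Hence the product $P$ of the $m$ functions $y_j-t_{j,i}$, with $j\leq d$ and $i\leq k$, vanishes on $S$. Call these functions $\ell_1,\dots,\ell_m$. By Chebyshev's bound for monic polynomials, $\|P\|_Y\geq2^{-m}$.

On $\R^{m+1}$, with unit vectors $e_0,\dots,e_m$, put
\[
A(y)=I+\frac\rho8\sum_{i=1}^m\ell_i(y)(e_{i-1}+e_i)(e_{i-1}+e_i)^T .
\]
The sum of the rank-one matrices has norm at most $4$. Therefore $A(0)\succeq I/2$, $\|A(y)-A(0)\|\leq\rho/2$ and $\|A(y)\|\leq2$. It follows that $A(y)u(y)=e_0/2$ is a positive problem, with $a_0$ given by $A(0)$. Since $A(y)$ is tridiagonal, Cramer's rule gives
\[
|e_m^Tu(y)|=\frac{(\rho/8)^m|P(y)|}{2\det A(y)} .
\]
This output vanishes on $S$, so $E(V(S))\geq e^{-Cm}$. Multiplying the load by $re^{-\beta m}$ puts the problem in $\mathcal K(1,\beta)$. Finally, $d_n(u)=0$ if $m+1\leq n$, so \eqref{eq:main} requires $dk\geq n$.
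\end{proof}

\section{A diffusion problem with inclusions}

The model problem of \cite{HT} is motivated by a conductor with an inclusion. We show that the root-exponential lower bound holds for conductors with two families of inclusions. Let $\Omega\subset\R^2$ be the unit disc, and consider
\begin{equation}\label{eq:pde}
-\nabla\cdot\big((\sigma_0+y_1\sigma_1+y_2\sigma_2)\nabla u(y)\big)=f\ \text{ in }\Omega,\qquad u(y)\in H_0^1(\Omega).
\end{equation}
Small inclusions behave like dipoles \cite{AK}, and the two families will play the role of the blocks in Lemma~\ref{lem:couple}. They are coupled through the background conductivity. The count of $k^2$ couplings of size $e^{-Ck}$ resembles the count in Mandache's instability theorem \cite{Ma}.

\begin{theorem}\label{thm:pde}
Let $0<r<1$ and $\beta>0$. There are $f\in C_c^\infty(\Omega)$ and $C>0$ with the following property. For each $S\subset[-1,1]^2$ with $N\geq1$ points there are a smooth function $\frac12\leq\sigma_0\leq\frac32$ and piecewise constant functions $\sigma_1,\sigma_2\geq0$, supported on finitely many disjoint discs, such that \eqref{eq:pde} satisfies Assumption~\ref{ass} and
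\[
d_n(u)\leq e^{-\beta n}\ \text{ for all }n\geq0,\qquad E(V(S))\geq\exp(-C\sqrt N).
\]
\end{theorem}

The same statement for $d>2$ follows by adding inactive parameters. Unlike in Theorem~\ref{thm:rate}(ii), the coefficients here depend on $N$.

\begin{proof}
We write $z=x_1+\mathrm ix_2$ and $(v,v')_1=\int_\Omega\nabla v\cdot\nabla v'$, with norm $|\cdot|_1$. The words even and odd refer to the reflection $x_2\mapsto-x_2$.

\emph{Step 1: the load and the inclusions.} Fix an even $w\in C_c^\infty(\Omega)$ with $|w|_1=r$ that is supported in $\{x_1>0,\ |x_2|<1/4\}$ and equals $c_0x_1$, with $c_0>0$, within distance $1/8$ of the segment $[1/4,1/2]$. Put $f=-\Delta w$. Fix an even $\chi\in C_c^\infty(\Omega)$ with $0\leq\chi\leq1$ that is supported in $\{|x_2|>1/4\}$ and equals one near $\mathrm i/2$.

Let $k=\lfloor\sqrt N\rfloor+1$, $R=1/(8k)$ and $\varepsilon=e^{-Kk}$. The constant $K=K(r,\beta)$ will be taken large, and until the end of the proof $C$ does not depend on it. In particular we assume $\varepsilon\leq R/2$ and $k^3\varepsilon\leq1$. For $1\leq i\leq k$ let $\xi_i=\frac14+\frac{i}{4k}$, and let $D_i$ and $D_i'$ be the discs of radius $\varepsilon$ about $\xi_i$ and $-\xi_i$. The concentric open discs of radius $R$ are disjoint. With $\lambda_i$ from \eqref{eq:lambda}, put
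\[
\sigma_1=2\sum_i\lambda_i1_{D_i},\qquad\sigma_2=2\sum_i\lambda_i1_{D_i'} .
\]

Define $e_i,e_l'\in H_0^1(\Omega)$ by
\[
(e_i,v)_1=\frac1{\pi\varepsilon}\int_{D_i}\partial_1v,\qquad(e_l',v)_1=\frac1{\pi\varepsilon}\int_{D_l'}\partial_2v .
\]
They have norm at most one, $e_i$ is even, and $e_l'$ is odd. Outside $D_i$ and $D_l'$, respectively, we have $e_i=\varepsilon h_i$ and $e_l'=\varepsilon h_l'$, where
\[
h_i=\frac1{2\pi}\re\Big(\frac1{z-\xi_i}-\frac z{1-\xi_iz}\Big),\qquad
h_l'=\frac1{2\pi}\re\Big(\frac{\mathrm i}{z+\xi_l}+\frac{\mathrm iz}{1+\xi_lz}\Big).
\]
Inside these discs, the singular terms of $\varepsilon h_i$ and $\varepsilon h_l'$ are replaced by $(x_1-\xi_i)/(2\pi\varepsilon)$ and $x_2/(2\pi\varepsilon)$. These formulas are verified by computing the jump of the normal derivative across the circles.

\emph{Step 2: the background conductivity.} For $\cc\in\R^{k\times k}$ with Frobenius norm one, define on the support of $\chi$
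\[
\Psi_\cc=\sum_{i,l}\cc_{il}\nabla h_i\cdot\nabla h_l',
\]
and put
\[
\phi=\chi\Psi_\cc,\qquad\sigma_0=1+\varepsilon\phi,\qquad M_{il}=\int_\Omega\phi\,\nabla h_i\cdot\nabla h_l' .
\]
The function $\phi$ is smooth and odd, and $|\phi|\leq Ck$. Hence $\frac12\leq\sigma_0\leq\frac32$ for large $K$. We have $\sigma_0=1$ on the discs of radius $R$ and on the support of $w$, and $\sigma_1+\sigma_2\leq\rho/2$. Thus Assumption~\ref{ass} holds with $\|L\|=r$. We claim that
\begin{equation}\label{eq:M}
\max_{i,l}|M_{il}|\geq e^{-Ck}.
\end{equation}

To prove this, put
\[
p_i(z)=(z-\xi_i)^{-2}+(1-\xi_iz)^{-2},\qquad q_l(z)=(z+\xi_l)^{-2}-(1+\xi_lz)^{-2}.
\]
Then $\nabla h_i\cdot\nabla h_l'=(4\pi^2)^{-1}\im\big(p_i(z)q_l(\bar z)\big)$. Let $Q(z)=\prod_i(z^2-\xi_i^2)^2(1-\xi_i^2z^2)^2$ and
\[
P(z,\zeta)=Q(z)Q(\zeta)\sum_{i,l}\cc_{il}\big(p_i(z)q_l(\zeta)-p_i(\zeta)q_l(z)\big).
\]
This is a polynomial of degree at most $16k$, and
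\[
P(z,\bar z)=8\pi^2\mathrm i\,|Q(z)|^2\Psi_\cc(z),\qquad P(\xi_i,-\xi_l)=\tfrac14Q''(\xi_i)Q''(-\xi_l)\,\cc_{il}.
\]
We have $|Q|\leq e^{Ck}$ on $\Omega$, and $|Q''(\pm\xi_i)|\geq e^{-Ck}$ by \eqref{eq:factorial}. Apply Lemma~\ref{lem:poly} to $P(x_1+\mathrm ix_2,x_1-\mathrm ix_2)$ on a fixed ball where $\chi=1$. It gives $|\cc_{il}|^2\leq e^{Ck}\int\chi\Psi_\cc^2$ for all $i,l$. Since $\int\chi\Psi_\cc^2=\sum_{i,l}\cc_{il}M_{il}$, the claim \eqref{eq:M} follows.

\emph{Step 3: an output that vanishes on $S$.} Let $u_\cc$ solve \eqref{eq:pde}, and put
\[
\mathbf e=\sum_i\lambda_ie_i,\qquad\mathbf e'=\sum_le_l',\qquad g_\cc(y)=(\mathbf e',u_\cc(y))_1 .
\]
The reflection fixes $f,\sigma_1,\sigma_2$ and changes the sign of $\phi$, so it maps $u_\cc$ to $u_{-\cc}$. As $\mathbf e'$ is odd, $g_{-\cc}=-g_\cc$. Since $k^2>N$, the Borsuk--Ulam theorem gives $\cc$ with $g_\cc=0$ on $S$. Fix this $\cc$ and write $u=u_\cc$. Then
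\begin{equation}\label{eq:pde-dual}
E(V(S))\geq\|g_\cc\|_Y/(Ck).
\end{equation}

\emph{Step 4: the size of the output.} For bounded $\sigma$, define $T_\sigma$ by $(T_\sigma v,v')_1=\int\sigma\nabla v\cdot\nabla v'$. Put
\[
A^0=I+y_1T_{\sigma_1}+y_2T_{\sigma_2},\qquad A=A^0+\varepsilon T_\phi .
\]
Both operators have inverses of norm at most $2$, and $Au=w$. By the choice of $w$ we have $Aw=w+2\pi c_0\varepsilon y_1\mathbf e$ and $(\mathbf e',w)_1=0$. Hence
\begin{equation}\label{eq:pde-u}
u=w-2\pi c_0\varepsilon y_1A^{-1}\mathbf e,\qquad g_\cc=-2\pi c_0\varepsilon y_1(\mathbf e',A^{-1}\mathbf e)_1 .
\end{equation}

By Step 1, $\nabla e_i=(2\pi\varepsilon)^{-1}(1,0)+O(\varepsilon)$ on $D_i$, and $\nabla e_i=O(k^2\varepsilon)$ on the other inclusions. Therefore $A^0e_i=(1+\lambda_iy_1)e_i+O(k^3\varepsilon^2)$ in the norm $|\cdot|_1$. The same argument applies to $e_l'$, and we obtain
\begin{align*}
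X&:=(A^0)^{-1}\mathbf e=\sum_i\lambda_i\gamma_i(y_1)e_i+O(k^4\varepsilon^2),\\
X'&:=(A^0)^{-1}\mathbf e'=\sum_l\gamma_l(y_2)e_l'+O(k^4\varepsilon^2).
\end{align*}
The function $X$ is even, so $(\mathbf e',X)_1=0$. On the support of $\chi$, the gradients of $X$ and $X'$ have $L^2$-norm $O(k\varepsilon)$. The resolvent identity now gives
\begin{align*}
(\mathbf e',A^{-1}\mathbf e)_1&=-\varepsilon(X',T_\phi X)_1+\varepsilon^2(T_\phi X',A^{-1}T_\phi X)_1\\
&=-\varepsilon^3\sum_{i,l}\lambda_iM_{il}\gamma_i(y_1)\gamma_l(y_2)+O(k^6\varepsilon^4).
\end{align*}

Let $\Phi(y)=y_1\sum_{i,l}\lambda_iM_{il}\gamma_i(y_1)\gamma_l(y_2)$. The polynomial $\omega(y_1)\omega(y_2)\Phi(y)$ has degree at most $2k$, and its value at $(-1/\lambda_i,-1/\lambda_l)$ is $-M_{il}/(\Gamma_{0i}\Gamma_{0l})$. By Lemma~\ref{lem:poly}, \eqref{eq:fractions} and \eqref{eq:M}, we have $\|\Phi\|_Y\geq e^{-Ck}$. For large $K$ this dominates the remainder $O(k^6\varepsilon)$. Thus \eqref{eq:pde-dual} and \eqref{eq:pde-u} give
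\begin{equation}\label{eq:pde-lower}
E(V(S))\geq\varepsilon^4e^{-Ck}.
\end{equation}

\emph{Step 5: the widths.} Since $\|L\|=r$, we have $d_0(u)\leq1$. By \eqref{eq:pde-u}, $d_1(u)\leq Ck\varepsilon$.

Let $\mathcal H$ be the $a_0$-orthogonal complement of the functions that vanish on the $2k$ boundary circles of the inclusions. An element of $\mathcal H$ is determined by its traces on these circles, and it has the least norm among all functions with those traces. The solution $u(y)$ is harmonic in each inclusion, so $u(y)-w\in\mathcal H$.

Use polar coordinates $(\varrho,\vartheta)$ about the centre of one inclusion. In $\varrho<R$ the load vanishes. The conductivity is one for $\varrho>\varepsilon$ and a constant $s\in[\frac12,\frac32]$ for $\varrho<\varepsilon$. Let $t_j(\vartheta)$, $j\geq1$, be the Fourier component of order $j$ of $u(y)$ on $\varrho=\varepsilon$. By the transmission conditions, the same component on $\varrho=R$ is
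\[
\Big(\frac{1+s}2(R/\varepsilon)^j+\frac{1-s}2(\varepsilon/R)^j\Big)t_j ,
\]
and the factor in front of $t_j$ is at least $\frac12(R/\varepsilon)^j$. Dirichlet's principle on $\varrho<R$ gives, for $l\geq2$,
\[
\sum_{j\geq l}j\|t_j\|_{L^2(0,2\pi)}^2\leq4(\varepsilon/R)^{2l}\int_{\varrho<R}|\nabla u(y)|^2 .
\]
Extend $\sum_{j\geq l}t_j$ harmonically into the inclusion and into the annulus, with zero values for $\varrho\geq R$. Since $R\geq2\varepsilon$, the energy of this extension is at most three times the left-hand side.

Let $W$ be spanned by $w$ and by the elements of $\mathcal H$ whose traces are trigonometric polynomials of degree less than $l$. Then $\dim W\leq1+2k(2l-1)\leq4kl$. The traces of $w$ have degree at most one. Summing the last estimate over the inclusions and using the minimality property of $\mathcal H$, we obtain
\[
d_{4kl}(u)\leq E(W)\leq C(8k\varepsilon)^l\quad\text{for }l\geq2 .
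\]
For $n\geq1$ put $l=\max\{1,\lfloor n/(4k)\rfloor\}\geq n/(8k)$. We have shown that $d_n(u)\leq(Ck\varepsilon)^l$. Choose $K$ so large that also $Ck\varepsilon\leq e^{-8\beta k}$ for all $k$. Then $d_n(u)\leq e^{-\beta n}$. As $k\leq2\sqrt N$, the estimate \eqref{eq:pde-lower} is the asserted lower bound.
\end{proof}

\section{Conclusions}

For symmetric, uniformly coercive problems with $d\geq2$ affine parameters, a snapshot set that works for all problems needs of order $(d-1)n^2$ points to reach a fixed power of the $n$-width. For large $n$, a random set of this size works with high probability, and it also serves as a training set for POD and the greedy method. Theorem~\ref{thm:rate} gives the resulting optimal rate on the classes $\mathcal K(\alpha,\beta)$. When the widths decay exponentially, the greedy method on $Y$ has error at most $Ce^{-cN}$, the best fixed sets have worst-case error $e^{-\Theta(\sqrt N)}$, and grids have worst-case error at least $e^{-CN^{1/d}}$.

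Several questions remain open. The bounds in \eqref{eq:threshold} differ by a factor of about two, and we have not optimised the exponent $\theta$. We do not give an explicit set that satisfies \eqref{eq:main} with $O(n^2)$ points for $d\geq3$, or a practical test for a given set. Finally, the lower bound has been realised by diffusion equations only for $\alpha=1$ and in two space dimensions.

\appendix

\section{Two elementary estimates}

\begin{lemma}\label{lem:poly}
Let $D\subset\R^d$ be a ball and let $Z\subset\C^d$ be bounded. There is $C=C(D,Z)$ such that, for every complex polynomial $P$ of degree at most $k$, where $k\geq1$, both $\sup_Z|P|$ and the Euclidean norm of the coefficient vector of $P$ are at most $e^{Ck}\|P\|_{L^2(D)}$.
\end{lemma}

\begin{proof}
Expand $P$ in the orthonormal tensor Legendre basis of a cube contained in $D$. There are at most $(k+1)^d$ terms, each with a coefficient of modulus at most $\|P\|_{L^2(D)}$. By the three-term recurrence, the moduli of the monomial coefficients of each basis polynomial sum to at most $e^{Ck}$. Both bounds follow.
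\end{proof}

\begin{lemma}\label{lem:fractions}
The expansion \eqref{eq:fractions} holds with
\[
\Gamma_{ai}=(-1/\lambda_i)^a\prod_{l\neq i}\frac{\lambda_i}{\lambda_i-\lambda_l},\qquad|\Gamma_{ai}|\leq(32e/\rho)^k .
\]
\end{lemma}

\begin{proof}
The formula is the partial fraction expansion. Since $\binom{k-1}{i-1}\leq2^k$ and $k!\geq(k/e)^k$,
\begin{equation}\label{eq:factorial}
\prod_{l\neq i}\frac{|i-l|}k=\frac{(i-1)!\,(k-i)!}{k^{k-1}}\geq(2e)^{-k}.
\end{equation}
The bound now follows from $1/\lambda_i\leq8/\rho$ and $\lambda_i/|\lambda_i-\lambda_l|\leq2k/|i-l|$.
\end{proof}

\end{document}
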